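# Minimum risk thresholds for norm penalties in heavy Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soft thresholding, block soft thresholding and singular value soft thresholding are least squares estimators penalized by a norm. This paper finds the growth of the minimum risk threshold for every semialgebraic norm and every fixed nonzero signal of fixed length, observed in white Gaussian noise with standard deviation $\sigma\to\infty$. Either the threshold is eventually infinite, or it is asymptotic to $K[\sigma^2L(\sigma)]^p$, where $p\ge1$ is rational and $L(\sigma)$ is $1$, $\log\log\sigma$ or $\log\sigma$. All of these laws occur. The quadratic law $K\sigma^2$, known for soft thresholding, holds precisely for the signals outside a proper linear subspace, and $K$ then solves an explicit equation.

## Keywords

Threshold, norm penalty, block shrinkage, Laplace method, Bayes

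## 1 Introduction

The customary threshold for a noisy sparse vector is a multiple of the noise standard deviation $\sigma$ [4]. Jansen [10] found that the minimum risk threshold follows another rule when the noise is heavy. For soft thresholding of a fixed vector $v\in\mathbb R^N$ and $\sigma\to\infty$, his main result (Proposition 1 in [10]) is

$$\lambda\sim K\sigma^2,\qquad \sum_{i=1}^N g(Kv_i)=0,\qquad g(y)=\cosh y-y\sinh y. \tag{1}$$

His derivation expands a closed form equation for the threshold, with the error analysis omitted. He ends by asking whether similar results hold when neighboring coefficients are thresholded jointly.

Later work on heavy noise has mainly compared the risks of estimators in growing dimension. Wang, Weng and Maleki [15] show that the optimally tuned Lasso with Gaussian design improves on the zero estimator by an amount exponentially small in $\sigma^2$. They also show that sorted $\ell_1$ penalties lose to ridge regression in heavy noise [16]. Guo, Weng and Maleki [6] find the exponent of the corresponding gain for the worst case risk of soft thresholding over sparse classes. For general convex penalties, sharp risk formulas are available in the opposite limit $\sigma\to0$ [13]. To our knowledge, the heavy noise threshold of a general norm has not been determined.

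This paper stays in the fixed dimensional setting of [10] and solves that problem for all semialgebraic norms and all nonzero signals. Equation (1) is the special case of the $\ell_1$ norm. The answer depends on how the dual unit ball touches its inscribed sphere. The quadratic law holds for generic signals, but laws such as $\sigma^2\log\sigma$, $\sigma^2\log\log\sigma$ and $\sigma^3$ also appear, and we give the complete list. This answers the question in [10] for joint thresholding rules defined by such norms, including rules with overlapping neighborhoods.

The proof replaces the closed form equation by a convexity argument and a Laplace integral over the sphere. Reducing Gaussian tails to such integrals is a known technique [7], and limits of the associated Gibbs measures were studied in [8]. The regularity that we need comes from a theorem of Comte, Lion and Rolin [3].

## 2 Definitions

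We observe $w=v+\sigma z$, where $v\in\mathbb R^N$ is fixed and nonzero, and $z$ is standard normal. The Euclidean norm is written $|\cdot|$. A norm $J$ defines the threshold operation

$$w_\lambda=\arg\min_x\ \tfrac12|w-x|^2+\lambda J(x),\qquad w_\infty=0. \tag{2}$$

Throughout, $J$ is scaled so that $\min_{|u|=1}J(u)=1$. This only fixes the unit of $\lambda$. Let $J^\circ$ be the dual norm and $\mathcal C=\{J^\circ\le1\}$. The largest centered Euclidean ball in $\mathcal C$ is then the unit ball. By Moreau's decomposition [12], $w_\lambda$ is $w$ minus its projection onto $\lambda\mathcal C$.

The risk $R(\lambda)=E|w_\lambda-v|^2$ is continuous on $[0,\infty]$. We write $\lambda^*$ for a minimizer, and every statement below holds for every choice of minimizer. Put $\Delta(\lambda)=R(\lambda)-|v|^2$, so that $\Delta(\lambda^*)\le\Delta(\infty)=0$.

Let $du$ be the uniform probability measure on the unit sphere. Define $\rho(u)=1/J^\circ(u)\ge1$ and

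$$f=\frac{\rho^2-1}{2},\qquad Z(t)=\int e^{-t^2f}du,\qquad d\nu_t=\frac{e^{-t^2f}du}{Z(t)}. \tag{3}$$

The *contact set* is $S=\{f=0\}$. If $u_0\in S$, a supporting hyperplane of $\mathcal C$ at $u_0$ also supports the unit ball, so $\mathcal C\subset\{y:\langle y,u_0\rangle\le1\}$. For $u$ at an angle $\varphi<\pi/2$ from $u_0$, and for $t\ge1$, this gives

$$f(u)\le\tfrac12\tan^2\varphi,\qquad c\,t^{-(N-1)}\le Z(t)\le1. \tag{4}$$

The lower bound comes from the cap $\varphi\le1/t$. Here and below, $c$ and $c'$ are positive constants that may change from line to line. By (4), every weak limit point of $\nu_t$, as $t\to\infty$, is carried by $S$.

The norm $J$ is *semialgebraic* if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities. Examples are polyhedral norms, group norms, the nuclear norm and $\ell_q$ norms with rational $q$. In that case $f$ is semialgebraic, and so is

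$$A(s)=\max\{|\langle u,v\rangle|:f(u)\le s\}.$$

This function is bounded, and $A(s)\ge c\sqrt s$ for small $s$. Indeed, this is trivial if $\langle u_0,v\rangle\neq0$, and otherwise it follows from (4) by moving from $u_0$ towards $v$. The Puiseux expansion of $A$ therefore gives $A(s)\sim A_0s^\gamma$ as $s\downarrow0$, with $A_0>0$ and a rational *contact exponent* $\gamma\in[0,\frac12]$.

If $\gamma=0$, put $\zeta(u)=|\langle u,v\rangle|$. If $\gamma>0$, put $\zeta(u)=|\langle u,v\rangle|/f(u)^\gamma$ off $S$, and $\zeta=0$ on $S$. The function $\zeta$ is bounded and semialgebraic. With $\omega(t)=\int\zeta^2d\nu_t$, define

$$L(\sigma)=\begin{cases}1&\text{if }\omega(t)\not\to0\text{ as }t\to\infty,\\ \log\sigma&\text{if }\omega(t)=O(t^{-\delta})\text{ for some }\delta>0,\\ \log\log\sigma&\text{otherwise.}\end{cases} \tag{5}$$

Finally, the function $g$ in (1) decreases strictly from $1$ to $-\infty$ as $|y|$ grows. Its positive zero is $y_0\approx1.1997$.

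## 3 Main result

**Proposition 1** *Let $J$ be a semialgebraic norm, let $v\ne0$ be fixed, and let $\sigma\to\infty$.*

*(i) If $\gamma<\frac12$, then*

$$\lambda^*\sim K\,[\sigma^2L(\sigma)]^p,\qquad p=\frac{1-\gamma}{1-2\gamma}. \tag{6}$$

*Here $K=b^{1/(1-2\gamma)}\in(0,\infty)$, with $b$ given by (14) if $L=1$ and by (16) otherwise. The gain over the zero estimator satisfies*

$$\log\big(|v|^2-R(\lambda^*)\big)\sim-\frac{(\lambda^*)^2}{2\sigma^2}.$$

*(ii) If $\gamma=\frac12$, then $\lambda^*=\infty$ for all sufficiently large $\sigma$.*

*(iii) The measures $\nu_t$ have a weak limit $\nu$. The ratio $\lambda^*/\sigma^2$ has a finite limit if and only if $v$ is not orthogonal to the support of $\nu$. That limit is the unique positive solution $K$ of*

$$\int g(K\langle u,v\rangle)\,d\nu(u)=0. \tag{7}$$

For the $\ell_1$ norm, $S$ consists of the $2N$ signed coordinate vectors. By symmetry $\nu$ is uniform on them, and (7) becomes (1). Section 6 shows that every law in (6) occurs.

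Part of the result holds for all norms, and we prove that part first.

**Proposition 2** *Let $J$ be any norm, and suppose that $m=\max_{u\in S}|\langle u,v\rangle|>0$. Then, for large $\sigma$,*

$$(y_0-o(1))\,\frac{\sigma^2}{m}\le\lambda^*\le\frac{N\sigma^2\log\sigma}{m}.$$

*If moreover $\nu_t\to\nu$ weakly and $v$ is not orthogonal to the support of $\nu$, then $\lambda^*\sim K\sigma^2$, with $K$ as in (7).*

The next three lemmas hold for any norm. Limits are taken along sequences of pairs $(\sigma,\lambda)$ with $\sigma\to\infty$ and $\lambda<\infty$. We write

$$t=\lambda/\sigma,\qquad H(\varepsilon)=E\,\mathrm{dist}^2(\varepsilon v+\sigma z,\lambda\mathcal C),\qquad Q(\varepsilon)=H(\varepsilon)/H(0).$$

**Lemma 1** *(a) If $t$ stays bounded, then eventually $\Delta>0$.*

*(b) If $Q\to Q_\infty$ pointwise near $\varepsilon=1$, and $Q_\infty$ is differentiable at $1$, then $\Delta/H(0)\to Q_\infty(1)-Q_\infty'(1)$.*

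*(c) If $Q(1)\to\infty$, then $\Delta/H(0)\to-\infty$.*

**Proof:** The function $\mathrm{dist}^2(w,\lambda\mathcal C)=|w_\lambda|^2$ has gradient $2w_\lambda$. Hence

$$\Delta=E|w_\lambda|^2-2E\langle w_\lambda,v\rangle=H(1)-H'(1). \tag{8}$$

The distance to a convex set is a convex function. So $H$ is convex, and by Minkowski's inequality $\sqrt H$ is convex too. Also $H$ is even, so $H(1)\ge H(0)$.

If $t$ is bounded, then $H(0)\ge c\sigma^2\to\infty$. Part (a) follows from $\Delta\ge H(1)-2|v|\sqrt{H(1)}$.

Part (b) follows from (8), because derivatives of convergent convex functions converge wherever the limit is differentiable.

For (c), convexity of $\sqrt H$ gives $H'(1)\ge2\sqrt{H(1)}\big(\sqrt{H(1)}-\sqrt{H(0)}\big)$. Therefore $\Delta/H(0)\le2\sqrt{Q(1)}-Q(1)$. □

**Lemma 2** *Let $D(t,a)=E\,\mathrm{dist}^2(a+z,t\mathcal C)$. There is a constant $c_N>0$ such that, as $t\to\infty$ and $a\to0$ at arbitrary rates,*

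$$D(t,a)\sim c_N\,t^{N-4}e^{-t^2/2}Z(t)\int\cosh(t\langle u,a\rangle)\,d\nu_t. \tag{9}$$

*In particular, if $\sigma\to\infty$ and $t\to\infty$, then for each fixed $\varepsilon$,*

$$Q(\varepsilon)\sim\int\cosh\Big(\frac{\varepsilon t}{\sigma}\langle u,v\rangle\Big)d\nu_t. \tag{10}$$

**Proof:** Write a point outside $t\mathcal C$ as $y=(t\rho(u)+s/t)u$, with $s>0$. Its distance to $t\mathcal C$ is at most $s/t$. The distance is at least $J^\circ(y)-t=s/(t\rho)$, because $J^\circ$ is 1-Lipschitz. The squared distance is thus $\vartheta s^2/t^2$, with $\rho^{-2}\le\vartheta\le1$. Polar coordinates give

$$D(t,a)=\frac{c_N}{2}\,t^{N-4}e^{-(t^2+|a|^2)/2}\int e^{-t^2f+t\rho\langle u,a\rangle}M(u)\,du,$$

where

$$M(u)=\int_0^\infty\vartheta s^2\Big(\rho+\frac s{t^2}\Big)^{N-1}\exp\Big(-\rho s-\frac{s^2}{2t^2}+\frac{s\langle u,a\rangle}{t}\Big)ds.$$

Let $\bar\rho=\max\rho$. For $t\ge1$ and $|a|\le\frac12$, the last integrand is at most $s^2(\bar\rho+s)^{N-1}e^{-s/2}$. In particular $M$ is bounded. We split the sphere at the level

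$$\delta=\frac{N\log t}{t^2}+\frac{\bar\rho|a|}{t}.$$

On $\{f\le\delta\}$ we have $0\le\rho-1\le\delta\to0$, so $M\to2$ uniformly by dominated convergence. On the same set,

$$t(\rho-1)|a|\le N|a|\,\frac{\log t}{t}+\bar\rho|a|^2\to0.$$

The integrand over the sphere is therefore $(2+o(1))e^{-t^2f+t\langle u,a\rangle}$, uniformly on this set.

On $\{f>\delta\}$, both that integrand and $e^{-t^2f+t\langle u,a\rangle}$ are $O(t^{-N})$. This is negligible, since symmetry and (4) give

$$\int e^{-t^2f+t\langle u,a\rangle}du=Z(t)\int\cosh(t\langle u,a\rangle)\,d\nu_t\ge c\,t^{-(N-1)}.$$

This proves (9). Equation (10) follows from $H(\varepsilon)=\sigma^2D(t,\varepsilon v/\sigma)$. □

**Lemma 3** *Let $T=T(\sigma)\to\infty$. If $\limsup\Delta/H(0)<0$ at $\lambda=\sigma T$, then $\limsup\lambda^*/(\sigma T)\le1$.*

**Proof:** We have

$$-\Delta(\sigma T)\ge e^{-(1+o(1))T^2/2},\qquad -\Delta(\lambda)\le|v|^2P(|w|>\lambda). \tag{11}$$

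The first bound follows from the hypothesis, (9) and (4). The second holds for every $\lambda$, because $w_\lambda=0$ when $|w|\le\lambda$. For fixed $\theta>0$ and all $\lambda\ge(1+\theta)\sigma T$, the second bound is at most $e^{-(1+o(1))(1+\theta)^2T^2/2}$. For large $\sigma$, no such $\lambda$ is a minimizer. □

**Proof of Proposition 2:** Consider a sequence with $\lambda/\sigma^2\to k<\infty$ and $t\to\infty$. On a subsequence, $\nu_t$ tends to a measure $\nu'$ on $S$. By (10) and Lemma 1(b),

$$\Delta/H(0)\to\int g(k\langle u,v\rangle)\,d\nu'.$$

This limit is positive if $k<y_0/m$. Together with Lemma 1(a) and $\Delta(\lambda^*)\le0$, this proves the lower bound.

Under the additional hypothesis, $\nu'=\nu$, and the limit decreases strictly from $1$ to $-\infty$ as $k$ grows. It is positive for $k<K$, which gives $\liminf\lambda^*/\sigma^2\ge K$. It is negative for $k>K$, and Lemma 3 gives $\limsup\lambda^*/\sigma^2\le K$.

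For the general upper bound, take $t=(N-\frac12)\sigma(\log\sigma)/m$, and choose $u_0\in S$ with $\langle u_0,v\rangle=m$. Restrict the integral in (10) to the cap of radius $1/t$ around $u_0$. By (4),

$$Q(1)\ge c\,t^{-(N-1)}e^{tm/\sigma}=\sigma^{1/2+o(1)}\to\infty.$$

Lemmas 1(c) and 3 complete the proof. □

Proposition 1 requires one more lemma. For a bounded function $h\ge0$ on the sphere, put

$$V_h(s)=\int_{f\le s}h\,du,\qquad Z_h(t)=\int he^{-t^2f}du.$$

**Lemma 4** *Let $J$ and $h$ be semialgebraic. Either $V_h$ vanishes near $0$, and then $Z_h(t)=O(e^{-ct^2})$, or*

$$V_h(s)\sim c\,s^\alpha\Big(\log\frac1s\Big)^j\quad(s\downarrow0),\qquad Z_h(t)\sim c'\,V_h(t^{-2})\quad(t\to\infty),$$

*with $\alpha\ge0$ and an integer $j\ge0$. In the second case, $\alpha>0$ if $h$ vanishes on $S$.*

**Proof:** The theorem of [3] concerns a globally subanalytic family of sets of dimension at most $k$ with finite $k$-dimensional volumes. It states that the volume is a polynomial in globally subanalytic functions of the parameter and in logarithms of positive such functions. It applies to the semialgebraic family $\{(u,y):|u|=1,\ f(u)\le s,\ 0<y<h(u)\}$, whose $N$-dimensional volume is a constant multiple of $V_h(s)$.

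A globally subanalytic function of one variable has a convergent Puiseux expansion at $0^+$ [5]. For small $s$, therefore, $V_h$ is a polynomial in $\log(1/s)$ whose coefficients are convergent Puiseux series. Either it is zero, or its leading term has the stated form. If $h=0$ on $S$, then $V_h(s)\to0$, which forces $\alpha>0$.

Finally, $Z_h(t)=\int_{[0,\infty)} e^{-t^2s}dV_h(s)$. Karamata's theorem [1, Section 1.7] states that this is asymptotic to $\Gamma(\alpha+1)V_h(t^{-2})$ when $V_h$ varies regularly at $0$ with index $\alpha$. □

Dividing by the case $h=1$, we see that $\int h\,d\nu_t$ is either exponentially small, or

$$\int h\,d\nu_t\sim c\,t^{-d}(\log t)^j,\qquad d\ge0,\quad j\in\mathbb Z,\quad j\ge-j_*, \tag{12}$$

where $j_*$ does not depend on $h$.

**Proof of Proposition 1:** With the convention $0^0=1$, put

$$Y=t^2f,\qquad\xi=t^{2\gamma}|\langle u,v\rangle|=\zeta Y^\gamma,\qquad\chi=t^{1-2\gamma}.$$

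Then (10) reads

$$Q(\varepsilon)\sim G_t(\varepsilon\chi/\sigma),\qquad G_t(B)=\int\cosh(B\xi)\,d\nu_t. \tag{13}$$

*Step 1: the limit of $G_t$.* By Lemma 4, $\int e^{Y/2}d\nu_t=Z(t/\sqrt2)/Z(t)$ is bounded. Since $\zeta$ is bounded and $\gamma<1$, it follows that $G_t(B)$ is bounded in $t$ for every $B$. Each moment

$$\int\xi^{2n}d\nu_t=t^{4n\gamma}\int\langle u,v\rangle^{2n}d\nu_t$$

is thus bounded, and by (12) it converges to some $\mu_n$. The $n$-th term of the power series of $G_t(B)$ is at most $4^{-n}G_t(2B)$. Hence, locally uniformly in $B$,

$$G_t(B)\to G(B)=\sum_{n\ge0}\frac{\mu_nB^{2n}}{(2n)!}.$$

*Step 2: part (ii).* Let $\gamma=\frac12$, so that $\chi=1$. Suppose that $\Delta\le0$ along a sequence with $\sigma\to\infty$ and $\lambda<\infty$. Lemma 1(a) gives $t\to\infty$. Then $Q(\varepsilon)\to G(0)=1$ by (13), and $\Delta/H(0)\to1$ by Lemma 1(b). This contradiction proves (ii). In Steps 3 to 6 we assume $\gamma<\frac12$.

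*Step 3: the constant when $L=1$.* By (12), $\omega$ has a positive limit. If $\gamma=0$, this limit is $\mu_1$. If $\gamma>0$, then $V_{\zeta^2}$ has a positive index $\alpha$, and restriction to $1<Y\le2$ gives

$$\int\xi^2e^{-Y}du\ge e^{-2}\big[V_{\zeta^2}(2t^{-2})-V_{\zeta^2}(t^{-2})\big]\ge c\,Z_{\zeta^2}(t).$$

In both cases $\mu_1>0$. So $G(B)-BG'(B)$ decreases strictly from $1$ to $-\infty$ on $[0,\infty)$. Let $b$ be its zero, that is,

$$\sum_{n\ge1}\frac{(2n-1)\mu_nb^{2n}}{(2n)!}=1. \tag{14}$$

*Step 4: the constant when $L$ is unbounded.* Put $\ell=L(\chi)$. By (12), the limits

$$r_0=-\lim_{t\to\infty}\frac{\log\omega(t)}{\ell},\qquad r(a)=-\lim_{t\to\infty}\frac{\log\nu_t(\zeta\ge a)}{\ell}\quad(a>0)$$

exist in $[0,\infty]$. We have $r_0>0$. For $L=\log$ this is immediate from (5). For $L=\log\log$, (5) and (12) give $\omega\sim c(\log t)^j$ with $j\le-1$. By Markov's inequality, $r(a)\ge r_0$.

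We claim that $r(a)<\infty$ for some $a>0$. First let $L=\log$. For small $s$, the open set $\{f<2s,\ |\langle u,v\rangle|>A_0s^\gamma/2\}$ is nonempty, and on it $\zeta\ge a:=2^{-1-\gamma}A_0$. The indicator of $\{\zeta\ge a\}$ therefore falls under the second case of Lemma 4, and $r(a)<\infty$.

Next let $L=\log\log$, and put $\omega_n=\int\zeta^{2n}d\nu_t$. Jensen's inequality gives $\omega_n\ge\omega^n$. So (12) yields $\omega_n\sim c_n(\log t)^{j_n}$, with integers $j_n\ge-j_*$. Suppose that $r(a)=\infty$ for all $a>0$. Then each $\nu_t(\zeta\ge a)$ decays at least like a power of $t$. Since

$$\omega_{n+1}\le a^2\omega_n+O\big(\nu_t(\zeta\ge a)\big)$$

and $a$ is arbitrary, we get $\omega_{n+1}/\omega_n\to0$ as $t\to\infty$. Thus $j_{n+1}\le j_n-1$ for every $n$, which contradicts $j_n\ge-j_*$. The claim follows.

Put $q=1/(1-\gamma)$ and $\kappa=(1-\gamma)\gamma^{\gamma q}$, so that

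$$\max_{y\ge0}\,(xy^\gamma-y)=\kappa x^q\qquad(x\ge0). \tag{15}$$

Define

$$b=\inf_{a>0}\ \frac1a\Big(\frac{r(a)}{\kappa}\Big)^{1-\gamma}. \tag{16}$$

The claim gives $b<\infty$. Also $b>0$, because $r\ge r_0$ and $r(a)=\infty$ for $a>\sup\zeta$.

*Step 5: a sharp transition when $L$ is unbounded.* We show that, as $t\to\infty$,

$$G_t(\beta\ell^{1-\gamma})\to\begin{cases}1&\text{if }0<\beta<b,\\ \infty&\text{if }\beta>b.\end{cases} \tag{17}$$

Write $B=\beta\ell^{1-\gamma}$, and first let $\beta<b$. By (16), $\kappa(\beta a)^q\le(\beta/b)^qr(a)$ for all $a>0$. Choose $\eta\in(0,1)$ so small that

$$(1-\eta)^{-\gamma q}(1+\eta)^q(\beta/b)^q<1,$$

and put $\kappa_\eta=\kappa(1-\eta)^{-\gamma q}$. Choose $a_1>0$ with $\kappa_\eta(\beta a_1)^q<r_0$. Put $a_0=0$ and $h_0=\zeta^2$. For $i\ge1$, put $a_i=a_1(1+\eta)^{i-1}$, $h_i=1_{\{\zeta\ge a_i\}}$ and $r_i=r(a_i)$. These choices ensure that

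$$k_i:=\kappa_\eta(\beta a_{i+1})^q<r_i\qquad\text{for all }i\ge0.$$

On the set $\{a_i\le\zeta<a_{i+1}\}$, (15) gives $B\xi\le k_i\ell+(1-\eta)Y$. We also have $\cosh x-1\le x^2e^x$ for $x\ge0$, and $Y^{2\gamma}\le ce^{\eta Y/2}$. The contribution of this set to $G_t(B)-1$ is therefore at most

$$cB^2e^{k_i\ell}\int h_ie^{(1-\eta/2)Y}d\nu_t=cB^2e^{k_i\ell}\,\frac{Z_{h_i}(t\sqrt{\eta/2})}{Z(t)}.$$

By Lemma 4, the last ratio is either exponentially small in $t^2$ or $O(\int h_i\,d\nu_t)$. Since $k_i<r_i$ and $B=O(\ell)$, the contribution tends to zero. Only finitely many of these sets are nonempty, so $G_t(B)\to1$.

Now let $\beta>b$, and choose $a$ with $k:=\kappa(\beta a)^q>r(a)$. If $\gamma=0$, then $G_t(B)\ge\frac12e^{k\ell}\nu_t(\zeta\ge a)\to\infty$.

If $\gamma>0$, let $y=(\gamma\beta a)^q\ell$, which is the maximizer in (15) for $x=Ba$. Then $y\to\infty$ and $y/t^2\to0$. For $h=1_{\{\zeta\ge a\}}$, the second case of Lemma 4 applies because $r(a)<\infty$, and $\alpha>0$ because $h=0$ on $S$. For fixed $\eta>0$ and large $t$, the set $\{\zeta\ge a,\ y<Y\le(1+\eta)y\}$ thus has uniform measure

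$$V_h\big((1+\eta)y/t^2\big)-V_h(y/t^2)\ge c\,V_h(y/t^2)\ge c\,V_h(t^{-2})\ge c'Z_h(t).$$

Restricting the integral to this set gives

$$G_t(B)\ge c\,e^{Bay^\gamma-(1+\eta)y}\,\nu_t(\zeta\ge a)=c\,e^{(k-r(a)+o(1))\ell-\eta y}.$$

For small $\eta$ this tends to infinity, and (17) is proved.

*Step 6: part (i).* For each of the three choices of $L$, put $\chi_\sigma=b\sigma L(\sigma)^{1-\gamma}$. Fix $\theta\in(0,1)$, and suppose that $\Delta\le0$ along a sequence with $\chi\le(1-\theta)\chi_\sigma$. By Lemma 1(a), $t\to\infty$. The function $\chi/L(\chi)^{1-\gamma}$ is eventually increasing, and $L(c\chi_\sigma)\sim L(\sigma)$. Hence

$$\limsup\frac{\chi}{\sigma L(\chi)^{1-\gamma}}\le(1-\theta)b.$$

If $L=1$, pass to a subsequence with $\chi/\sigma\to B<b$. Then $Q(\varepsilon)\to G(\varepsilon B)$, so $\Delta/H(0)\to G(B)-BG'(B)>0$. If $L$ is unbounded, then (13), (17) and the monotonicity of $G_t$ give $Q(\varepsilon)\to1$ for $0\le\varepsilon<1/(1-\theta)$, so $\Delta/H(0)\to1$. Both conclusions contradict $\Delta\le0$. For large $\sigma$, every minimizer thus has $\chi>(1-\theta)\chi_\sigma$.

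Next take $\chi=(1+\theta)\chi_\sigma$. If $L=1$, then $\Delta/H(0)$ has a negative limit, by Step 3 and Lemma 1(b). Otherwise it tends to $-\infty$, by (17) and Lemma 1(c). So Lemma 3 applies. Letting $\theta\downarrow0$, we obtain

$$\lambda^*\sim\sigma\chi_\sigma^{1/(1-2\gamma)},$$

which is (6). For the gain, use the first bound in (11) at $\chi=(1+\theta)\chi_\sigma$ and the second at $\lambda^*$, and let $\theta\downarrow0$.

*Step 7: part (iii).* By (12), $\int h\,d\nu_t$ converges for every polynomial $h$ that is nonnegative on the sphere. Adding constants extends this to all polynomials, so $\nu_t$ has a weak limit $\nu$. By (i) and (ii), $\lambda^*/\sigma^2$ has a finite limit exactly when $\gamma=0$ and $L=1$. This means that $\gamma=0$ and $\int\langle u,v\rangle^2d\nu>0$. The second condition implies the first, because $\nu$ is carried by $S$. Proposition 2 identifies the limit. □

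## 4 The case of joint neighborhoods

Let $\mathcal U$ be a family of distinct nonempty neighborhoods that cover $\{1,\dots,N\}$. They may overlap. Let $y_U$ be the restriction of $y$ to $U$, and define $J$ by

$$J^\circ(y)=\max_{U\in\mathcal U}|y_U|.$$

This is the overlapping group norm of [9], with equal weights. For disjoint neighborhoods, (2) is block soft thresholding, $w_U\mapsto(1-\lambda/|w_U|)_+w_U$. For pairs, that is the shrinkage formula of Sendur and Selesnick [14]. Their sliding scheme, which retains one coordinate of each overlapping pair, is a different estimator and is not covered here.

**Proposition 3** *Let $v\neq0$ be fixed, let $n$ be the largest neighborhood size, and let $\Theta$ be one coordinate of a uniform point on the unit sphere of $\mathbb R^n$. If $v_U\ne0$ for some $U$ of size $n$, then $\lambda^*\sim K\sigma^2$, where*

$$\sum_{\#U=n}E\,g(K|v_U|\Theta)=0.$$

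*Otherwise,*

$$\lambda^*\sim\Big(\min_{U:\,v_U\ne0}\frac{n-\#U}{|v_U|}\Big)\sigma^2\log\sigma.$$

**Proof:** Here $f=\min_Uf_U$, with $f_U=|u_{U^c}|^2/(2|u_U|^2)$. Let $S_U$ be the unit sphere of $\mathbb R^U$. Rescaling $u_{U^c}$ by $1/t$ shows that $t^{N-\#U}e^{-t^2f_U}du$ tends weakly to a positive multiple of the uniform measure on $S_U$. The multiple depends only on $N$ and $\#U$. The mass outside any open set containing $S_U$ is exponentially small.

For $U\ne U'$ we have $\#(U\cap U')\le n-1$, so

$$\int\min\big(e^{-t^2f_U},e^{-t^2f_{U'}}\big)du\le\int e^{-t^2|u_{(U\cap U')^c}|^2/4}du=O(t^{n-1-N}).$$

A maximum of nonnegative numbers differs from their sum by at most the sum of the pairwise minima. Hence $Z(t)\asymp t^{n-N}$, and $\nu$ is the average of the uniform measures on the $S_U$ with $\#U=n$. The first statement is now (7).

In the remaining case, $v$ is not orthogonal to $S=\bigcup_US_U$, so $\gamma=0$. For $\#U=n$ we have $\langle u,v\rangle^2\le2|v|^2f_U$. These neighborhoods contribute $O(t^{-2})$ to $\omega$, and the others contribute $O(t^{-1})$. So $L=\log$. For $a$ different from all $|v_U|$, the limits above give

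$$r(a)=\min\{n-\#U:|v_U|>a\},$$

with $\min\emptyset=\infty$. Since $r$ is nondecreasing, the excluded values of $a$ do not affect $K=b=\inf_ar(a)/a$. This infimum is the stated constant. □

Thus the quadratic law can already fail for ordinary block thresholding with blocks of unequal sizes.

## 5 A Bayesian model

Chang, Yu and Vetterli [2] proposed the threshold $\sigma^2/\tau$, where $\tau$ is the standard deviation of the signal, as a numerical approximation for coordinatewise soft thresholding. Under a Gaussian prior this rule is asymptotically exact for every norm.

**Proposition 4** *Let $J$ be any norm, scaled as in Section 2. Let $v$ be normal with mean zero and covariance $\tau^2I$, independent of $z$, with $\tau>0$ fixed. As $\sigma\to\infty$, the minimizers of the expected risk satisfy $\lambda^*\sim\sigma^2/\tau$.*

**Proof:** Include the expectation over $v$ in $H$ and $\Delta$. Lemma 1 holds with the same proof, with $(E|v|^2)^{1/2}$ in place of $|v|$. Lemma 3 holds too. Indeed, for every $\eta\in(0,1)$, Hölder's inequality gives

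$$-\Delta(\lambda)\le E\big[|v|^21_{\{|w|>\lambda\}}\big]\le c_\eta P(|w|>\lambda)^{1-\eta},$$

and $w$ is centered normal with covariance $(\sigma^2+\tau^2)I$.

Let $t\to\infty$ and $t/\sigma\to k<\infty$. With $\vartheta=\sigma^2/(\sigma^2+\varepsilon^2\tau^2)$, we have

$$Q(\varepsilon)=\frac{D(t\sqrt\vartheta,0)}{\vartheta\,D(t,0)}.$$

Since $1-\vartheta=O(\sigma^{-2})$, Jensen's inequality and (4) give

$$1\le Z(t\sqrt\vartheta)/Z(t)\le Z(t)^{\vartheta-1}\to1.$$

By (9), $Q(\varepsilon)\to e^{\varepsilon^2k^2\tau^2/2}$. Therefore $\Delta/H(0)\to(1-k^2\tau^2)e^{k^2\tau^2/2}$. This changes sign at $k=1/\tau$, and we conclude as in Proposition 2. □

## 6 Illustrations

If $\mathcal C$ is a polytope, each contact point is interior to a facet, and $f=\frac12\tan^2\varphi$ near it. So $\nu$ is uniform on the finite set $S$. If $v$ is orthogonal to $S$, then $\gamma=\frac12$. For a polyhedral norm, the threshold is therefore either asymptotically quadratic or eventually infinite.

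*Lasso.* Let the design $X$ have pairwise nonparallel unit columns $x_j$, and let $v=X\beta\ne0$. The Lasso fit is (2) on the column space, with $J^\circ(y)=\max_j|\langle x_j,y\rangle|$ and $S=\{\pm x_j\}$. The prediction risk is thus minimized at $\lambda^*\sim K\sigma^2$, where $\sum_jg(K\langle x_j,X\beta\rangle)=0$.

*Total variation.* Let $N$ be even, and use the penalty $\sum_i|x_{i+1}-x_i|$ of [11]. The mean is not penalized and adds a constant to the risk. On vectors with mean zero, the dual norm is $\max_k|\sum_{i\le k}y_i|$. The $k$-th functional has Euclidean norm $\sqrt{k(N-k)/N}$, so only $k=N/2$ gives contact points. After undoing the scaling of $J$,

$$\lambda^*\sim\frac{y_0\,\sigma^2}{|\bar v_1-\bar v_2|},$$

where $\bar v_1$ and $\bar v_2$ are the means of the two halves of $v$. If these means agree, the constant fit is optimal for large $\sigma$.

*Singular values.* For the nuclear norm, $S$ consists of the matrices $xy^\top$ with unit vectors $x$ and $y$. By invariance, $x$ and $y$ may be taken independent and uniform under $\nu$. Every nonzero matrix $v$ thus has $\lambda^*\sim K\sigma^2$, where $E\,g(Kx^\top vy)=0$.

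The last example shows that the list in Proposition 1 cannot be shortened.

**Proposition 5** *For every rational $p\ge1$ and each of the three functions $L$, the law (6) holds for some semialgebraic norm on $\mathbb R^4$ and some $v$.*

**Proof:** Let $F\ge0$ be an even semialgebraic $C^2$ function on the sphere, with minimum zero. Put

$$J^\circ(y)^2=\frac{|y|^2}{1+2\eta F(y/|y|)}.$$

For small $\eta>0$, the Hessian of this function is uniformly close to $2I$ away from the origin. So $J^\circ$ is a semialgebraic norm, and $f=\eta F$.

Fix a rational $\gamma_0\in(0,\frac12)$, and take $F=F_1F_2$, where

$$F_1=|u_1|^{1/\gamma_0}+u_3^2+|u_4|^{2/(1-2\gamma_0)}$$

and $F_2$ is one of

$$1,\qquad u_1^2+u_2^2u_4^2+u_2^6+u_4^6,\qquad u_1^2+u_2^6+u_4^6.$$

The factor $F_1$ vanishes only at the coordinate vectors $\pm e_2$. Near them, $\{f\le s\}$ has measure of order $s^{\gamma_0}s^{1/2}s^{1/2-\gamma_0}=s$. The last two choices of $F_2$ vanish only at $\pm e_3$. Near those points, the measure has order $s\log(1/s)$ and $s^{5/6}$, respectively. The logarithm comes from the area of $\{|u_2u_4|\le s^{1/2},\ \max(|u_2|,|u_4|)\le s^{1/6}\}$.

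For $v=e_1$ we get $\gamma=\gamma_0$, and for $v=e_2$ we get $\gamma=0$. In both cases, $\zeta\ge c$ on a subset of $\{f\le s\}$ near $\pm e_2$ with measure of order $s$. Near $\pm e_3$, when these are zeros of $f$, we have $\zeta^2=O(f^\delta)$, with $\delta=1-2\gamma_0$ for $v=e_1$ and $\delta=\frac13$ for $v=e_2$. Hence

$$cs\le V_{\zeta^2}(s)\le c'\big(s+s^\delta V_1(s)\big).$$

By Lemma 4, the three choices of $F_2$ give $\omega\asymp1$, $\omega\asymp1/\log t$, and power decay of $\omega$. These are the three cases of (5). Finally, $(1-\gamma)/(1-2\gamma)$ runs through all rationals $p\ge1$. □

## 7 Conclusion

For a fixed nonzero signal in heavy white Gaussian noise, the quadratic growth found in [10] extends to every semialgebraic norm, outside a proper subspace of signals. On that subspace, the threshold is eventually infinite or follows one of the other laws in (6) (Proposition 1). Each of those laws occurs (Proposition 5), and $\sigma^2\log\sigma$ appears already for neighborhoods of unequal sizes (Proposition 3). Under an isotropic Gaussian prior, the shape of the norm has no effect on the leading term (Proposition 4).

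All limits here keep $N$ fixed, and no uniformity in $N$ is claimed. How large $\sigma$ must be, as a function of $N$, before these laws take effect is left open.
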